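# Sharp thrust limits for saturated backstepping station-keeping on near-rectilinear orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Nunes, Brás and Batista gave a saturation threshold under which a gravity-cancelling backstepping law holds a spacecraft on its target orbit. Per unit of insertion error, this threshold grows at least like $r^{-3}$ as the periapsis distance $r$ decreases. This paper determines how far it can be lowered. The setting is a point-mass model with exact state knowledge and small insertion errors, in the limit $r\to0$ at bounded Keplerian energy.

Let $\mu$ be the gravitational parameter of the nearby body and $\Lambda=\ln(\mu/r^3)$. For insertion a fixed time $T$ before the next close passage, their law with the best constant scalar gains needs asymptotically $2\Lambda/T^2$. If its relief factor must stay in the range covered by their stability theory, it needs $\Lambda^2/T^2$, the same as with no relief. Relieving position and velocity separately makes the threshold bounded.

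For insertion at periapsis, every control with overshoot $\rho\ll r^{-3/2}$ needs asymptotically at least $2\mu/r^3$, and their law attains this value. For $r^{-3/2}\ll\rho\ll r^{-2}$, the optimum over all controls is asymptotic to $\frac{448}{10125}\,\mu^2/(\rho^2r^6)$.

## 1. Introduction

Electric propulsion makes long missions near the Moon economical, but its thrust is small, and a station-keeping law is useful only if its commands respect that limit. The issue is most pressing on near-rectilinear halo orbits [2,3], along which the gravity gradient varies by orders of magnitude. Continuous strategies for libration point orbits include linear quadratic regulation [4] and nonlinear backstepping [5]. Recent studies treat low thrust through reachable sets [6] and through designs robust to missed thrust [7], and evaluate them on particular orbits.

The closest work is that of Nunes, Brás and Batista [1]. Their law cancels the gravitational acceleration error and adds a linear feedback. When the command saturates, the linear part is multiplied by a *relief factor*. They prove exponential convergence while this factor stays above a critical value, and deduce a sufficient saturation threshold. They also observe that insertion at apoapsis helps, because the error decays before periapsis, and they suggest studying separate reliefs for position and velocity.

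After cancellation, the error obeys a saturated double integrator. The response of that system to saturated linear feedback is a classical subject [8,9], and scheduling the gains is a known way to shorten its transient [10,11]. We use the standard Lyapunov function for this system and Korobov's scheduling idea [10]. We are not aware of a published lower bound for the threshold of [1], or of a determination of its dependence on the periapsis distance.

This paper gives matching upper and lower bounds, for small errors and a periapsis distance tending to zero.

*(i)* For insertion at periapsis, the order $r^{-3}$ in [1] is optimal among all controls with overshoot $o(r^{-3/2})$. For overshoots between the orders $r^{-3/2}$ and $r^{-2}$, we find the exact asymptotic trade-off with thrust.

*(ii)* For insertion away from periapsis, the true threshold of the law in [1], with optimal scalar gains, is logarithmic in $1/r$. Relief reduces it from $\Lambda^2/T^2$ to $2\Lambda/T^2$, but only if the relief factor is allowed below its critical value. Separate reliefs remove the remaining logarithm.

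Section 2 describes the dynamics and Section 3 the control laws. Section 4 proves the results, and Section 5 discusses their scope. Two technical propositions are proved in the appendices.

## 2. Dynamics

### 2.1. Ephemeris Model

Let $q_j(t)$ be the position of the target relative to the $j$-th of $P$ point masses, whose gravitational parameter is $\mu_j$. As in [1], the deviation $z=(x,v)$ in position and velocity obeys

$$
\dot x=v,\qquad \dot v=f(t,x)+u,\qquad 
f=\sum_{j=1}^P\mu_j\left(\frac{q_j}{|q_j|^3}-\frac{q_j+x}{|q_j+x|^3}\right).
\tag{1}
$$

Insertion takes place at $t=0$ with error $z_0$. All norms are Euclidean.

### 2.2. Close Passages

We consider a family of targets, indexed by $r\to0$, that pass close to one body. For this body we drop the index and write

$$
R=|q|,\qquad n=q/R,\qquad h=\tfrac12|\dot q|^2-\mu/R .
$$

We assume the following, with positive constants $d,C_0$ independent of $r$.

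- **(H1)** For all $t\ge0$, $R(t)\ge r$, and the other bodies are at distance at least $d$ from the target.
- **(H2)** $\ddot q=-\mu q/R^3+F(t)$, where $F$ is continuous and $|F|\le C_0$.
- **(H3)** At a time $t_p\ge0$, one has $R=r$, $\dot R=0$ and $|h|\le C_0$.

*Insertion at periapsis* means $t_p=0$. *Insertion away from periapsis* means:

- **(H4)** $t_p=T>0$ is fixed and, for each $s>0$, $R$ has a positive lower bound on $[0,T-s]$ independent of $r$.

The proofs are unchanged if $T$ depends on $r$ and has a positive limit. Kepler ellipses of fixed period with eccentricity tending to one satisfy these assumptions. In the circular restricted problem, a bound on the Jacobi constant gives the energy bound in (H3), so the assumptions also describe the almost rectilinear regime of [2].

All limits refer to $r\to0$, and $A\ll B$ means $A/B\to0$. Constants $c,C>0$ do not depend on $r$ or on the gains. We put

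$$
t_r=\sqrt{r^3/\mu},\qquad \Lambda=\ln(\mu/r^3),\qquad\text{so that}\quad t_r^2=e^{-\Lambda}.
$$

The mean value theorem gives

$$
|f|\le C(1+R^{-3})|x|\qquad\text{if } |x|\le\tfrac12\min_j|q_j|.
\tag{2}
$$

If $|x|\le r^4$, Taylor's formula gives the sharper statements

$$
\Big|f-\frac{\mu}{R^3}(3nn^T-I)x\Big|\le C|x|,\qquad |f|\le g|x|,\qquad g:=\frac{2\mu}{R^3}+C.
\tag{3}
$$

**Proposition 2.1.** *Assume (H1)–(H3), and write $s=|t-t_p|$ and $S=s+t_r$. There is $s_0\in(0,1]$, independent of $r$, such that the following hold for small $r$, $t\ge0$ and $s\le s_0$.*

*(a) $R$ increases with $s$, $R\asymp S^{2/3}$, $h=O(1)$, and the arc length from periapsis is $O(R)$. Moreover,*

$$
\frac{\mu}{R^3}=\frac{2}{9S^2}\big(1+O(\chi(S))\big),\qquad \chi(S)=(t_r/S)^{2/3}+S^{2/3}.
$$

*(b) If $t>t_p$ and $t_r\ll s\ll1$, then $\dot q=\frac{2R}{3s}(n+o(1))$.*

*(c) Every solution of Eq. (1) with $|f|\le g|x|$ and $|u|\le L$ satisfies*

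$$
|v|+\frac{|x|}{3S}\le C\Big(\frac S{t_r}\Big)^{1/3}\Big(|v(t_p)|+\frac{|x(t_p)|}{t_r}\Big)+C_1(S)\,LS,
$$

*where $C_1$ is bounded, and $C_1(S)=\frac32+o(1)$ when $t_r\ll S\ll1$.*

The proof is in Appendix A. By part (a), $|\dot q|\le2r/t_r$ during the passage. Under (H4), we also have $g\le C(T-t)^{-2}$ on $[0,T)$.

## 3. Controller Formulation

### 3.1. Base and Relieved Control Laws

Take scalar gains $k_1,k_2>0$, as in the saturation analysis of [1], and put $a=1+k_1k_2$ and $b=k_1+k_2$. We compare three laws of the form

$$
u=-\beta_1ax-\beta_2bv-f(t,x),\qquad \beta_1,\beta_2\in[0,1].
\tag{4}
$$

- The *base law* of [1] has $\beta_1=\beta_2=1$.
- The *relieved law* of [1] has $\beta_1=\beta_2=\beta$, where $\beta$ is the largest number in $[0,1]$ for which $|u|\le u_{\rm sat}$. The law fails if there is no such number.
- A *two-factor law* takes for $\beta_1,\beta_2$ any locally Lipschitz functions of $z$.

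The stability theory of [1] requires $\beta$ to exceed a critical value, which can be written as

$$
\beta_{\rm crit}=\frac{(1+k_1^2)^2}{\big(\sqrt a+\sqrt{k_1k_2+k_1^4}\,\big)^2}.
\tag{5}
$$

Where $|f|<u_{\rm sat}$, the relieved law clips the vector $ax+bv$, of direction $\hat w$, to the length

$$
m=-f\cdot\hat w+\sqrt{u_{\rm sat}^2-|f|^2+(f\cdot\hat w)^2},\qquad |m-u_{\rm sat}|\le|f|.
\tag{6}
$$

The closed loop is therefore locally Lipschitz in this region. We use uniqueness and continuous dependence only there.

The poles of the base law are $-b/2\pm\sqrt{(k_1-k_2)^2/4-1}$. Denote the slowest by $-\lambda\pm i\omega$ and put $\tau=b/a$. Then

$$
0\le\omega\le1,\qquad k_1,k_2\ge\lambda-1,\qquad a\ge\lambda^2,\qquad \tau\le2/\lambda.
\tag{7}
$$

Real poles give $1/\tau\le\lambda$, and complex poles give $a\le\lambda^2+1$. Factoring the characteristic polynomial shows that, while $\beta=1$,

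$$
|x(t+\Delta)|\le\Big[|x(t)|+\Delta\big(|v(t)|+(\lambda+1)|x(t)|\big)\Big]e^{-\lambda\Delta}.
\tag{8}
$$

### 3.2. Thrust Coefficients

A law *succeeds* for $(\delta,u_{\rm sat})$ if, for every $|z_0|\le\delta$, the solution exists for all $t\ge0$, satisfies $|u|\le u_{\rm sat}$, and tends to zero. A number $L$ is *sufficient* for a class of laws if there are arbitrarily small $\delta$ for which some member succeeds with $u_{\rm sat}=L\delta$. The gains may depend on $r$ and $\delta$. Any larger number is then also sufficient, as one sees by keeping $u_{\rm sat}$ and reducing $\delta$.

The *thrust coefficient* of a class is the infimum of its sufficient numbers. We denote it by

- $L_0$ for the base law, $L_1$ for the relieved law, and $L_2$ for two-factor laws;
- $L_{\rm crit}$ for the relieved law when $\beta\ge\beta_{\rm crit}$ is also required along all solutions;
- $L_*(\rho)$ for arbitrary measurable controls, chosen with knowledge of $z_0$ and the whole ephemeris, subject to the overshoot bound $|z(t)|\le\rho|z_0|$.

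A successful base law never saturates. Hence $L_1\le L_{\rm crit}\le L_0$ and $L_2\le L_0$.

For comparison, consider Proposition 3.3 of [1] on a horizon containing $t_p$. It requires $\delta<r$. Evaluating its acceleration bound [1, Appendix C] at $t_p$ shows that it also requires

$$
u_{\rm sat}/\delta\ \ge\ (3+\sqrt3)\,e^{-\theta t_p}\mu/r^3.
\tag{9}
$$

In the notation of [1], $\theta=\lambda_{\min}(\mathbf U^*)/(2\lambda_{\max}(\mathbf X))$. Testing $\mathbf U^*$ on $(x,-k_1x)$ gives $\lambda_{\min}(\mathbf U^*)\le2k_1/(1+k_1^2)\le1$. Also $\lambda_{\max}(\mathbf X)\ge1$, so $\theta\le1/2$ for all gains.

From now on, $x,v,f,u$ are measured in units of $\delta$. Thus $|z_0|\le1$ and $u_{\rm sat}=L$. By Gronwall's inequality, Eq. (3) holds on $[0,t_p+1]$ for every control with $|u|\le L$, once $\delta$ is small in terms of $r$ and $L$. We take $\delta$ this small except where a larger range is stated.

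## 4. Asymptotic Results

### 4.1. Insertion at Periapsis

A position error at periapsis carries a large energy error. A controller must either cancel the gravity gradient at once or let this energy appear as a velocity error. The next statement quantifies both options.

**Proposition 4.1.** *Assume (H1)–(H3) with $t_p=0$, and let $\rho=\rho(r)$.*

*(a) Each of $L_0,L_{\rm crit},L_1,L_2$ is asymptotic to $2\mu/r^3$.*

*(b) If $\liminf\rho>1$ and $\rho\ll r^{-3/2}$, then $L_*(\rho)\sim2\mu/r^3$.*

*(c) If $r^{-3/2}\ll\rho\ll r^{-2}$, then*

$$
L_*(\rho)\sim\frac{448}{10125}\,\frac{\mu^2}{\rho^2r^6}.
$$

*Proof.* Write $n_0=n(0)$.

*Parts (a) and (b).* With $k_1=k_2=k$, the base law acts on $(x,v+kx)$ as a rotation multiplied by $e^{-kt}$. Hence $|z(t)|\le(1+k)^2e^{-kt}|z_0|$. For fixed $k\le1$, this gives $|u|\le(1+k)^2(2\mu/r^3+C)$. Taking $k$ small proves the upper bounds.

For the lower bounds, take $z_0=(n_0,0)$. Every law of the form (4) starts with

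$$
-n_0\cdot u=\beta_1a+n_0\cdot f\ge2\mu/r^3-C,
$$

which proves (a).

For (b), fix a small $\eta>0$. On $[0,\eta t_r]$ we have $|x-n_0|\le\rho\eta t_r=o(1)$ and $|q-q(0)|\le2\eta r$. Integrating $n_0\cdot\dot v$ and using Eq. (3) gives

$$
\rho\ge\eta t_r\big[(2-O(\eta)-o(1))t_r^{-2}-L\big].
$$

Since $\rho t_r\to0$ and $\eta$ is arbitrary, $\liminf Lt_r^2\ge2$.

*Part (c): the limit equation.* Let $r^{-2}\ll L\ll r^{-3}$, and define

$$
A=\frac{(9\mu/2)^{2/3}}{5r^2},\qquad t_b=(A/L)^{3/2},\qquad \sigma=\frac t{t_b},\qquad X=\frac{x}{Lt_b^2},\qquad w=\frac uL.
$$

Then $t_r\ll t_b\ll1$. Consider any sequence of initial errors in the unit ball and of controls with $|w|\le1$. On $[0,2]$, Proposition 2.1(c) gives

$$
|X'|\le C(\sigma+o(1))^{1/3},\qquad |X|\le C(\sigma+o(1))^{4/3}.
$$

On compact subsets of $(0,2]$, $X''$ is bounded and, by Proposition 2.1(b), $dn/d\sigma\to0$. Along a subsequence, therefore, $X$ converges in $C^1[0,2]$, $w$ converges weak-$*$, $n$ converges to a constant on $(0,2]$, and $n_0\cdot x(0)\to c_0\in[-1,1]$. The limits satisfy

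$$
X''=\frac{2}{9\sigma^2}(3nn^T-I)X+w,\qquad X=O(\sigma^{4/3}).
$$

The homogeneous solutions are $\sigma^{4/3},\sigma^{-1/3}$ along $n$, and $\sigma^{2/3},\sigma^{1/3}$ across it. Thus $X$ is parallel to $n$ whenever $w$ is. In general, $\xi=n\cdot X$ has the form

$$
\xi(\sigma)=c_1\sigma^{4/3}+\frac35\int_0^\sigma\big(\sigma^{4/3}p^{-1/3}-\sigma^{-1/3}p^{4/3}\big)\,n\cdot w(p)\,dp.
\tag{10}
$$

To identify $c_1$, we use the first variation of the Keplerian energy,

$$
H=\dot q\cdot v+\mu\,q\cdot x/R^3.
$$

By (H2) and Eq. (3), $\dot H=F\cdot v+\dot q\cdot u+O(|\dot q||x|)$. Also $H(0)=\mu\,n_0\cdot x(0)/r^2+O(r^{-1/2})$. On $[0,2t_b]$, both $|x|$ and $\int|v|\,dt$ are $O(Lt_b^2)=o(r^{-2})$. The arc length estimate then gives

$$
r^2H(t_b\sigma)/\mu=c_0+O(\sigma^{2/3})+o(1).
$$

By Proposition 2.1(a,b), the left side tends to $\frac35\sigma^{-1/3}\xi'+\frac15\sigma^{-4/3}\xi$. By Eq. (10), this is $c_1+O(\sigma^{2/3})$. Letting $\sigma\to0$ yields $c_1=c_0$.

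*Part (c): the lower bound.* Take $z_0=(n_0,0)$, so that $c_0=1$. The kernel in Eq. (10) vanishes at $p=\sigma$ and increases with $\sigma$. Hence

$$
\xi'(\sigma)\ge\tfrac43\sigma^{1/3}-\tfrac97\sigma .
$$

The right side has its maximum $16\sqrt7/81$ at $\sigma=(28/81)^{3/2}$. The unit of velocity is $Lt_b=(A^3/L)^{1/2}$. Every control therefore gives

$$
\sup_t|z(t)|^2\ge\Big(\frac{1792}{6561}-o(1)\Big)\frac{A^3}{L}
=\Big(\frac{448}{10125}-o(1)\Big)\frac{\mu^2}{Lr^6}.
\tag{11}
$$

*Part (c): the upper bound.* The construction works for every small $\delta$, so it suffices to treat $|z_0|=1$. Apply the constant thrust

$$
u=-L\,(n_0\cdot x(0))\,n(t_b)
$$

until $\sigma_1=(28/27)^{3/2}$. Every subsequential limit is $X=c_0(\sigma^{4/3}-\frac9{14}\sigma^2)n$. Its speed is at most $16\sqrt7/81$ and vanishes at $\sigma_1$, where $4|X|/(9\sigma_1^2)\le1/7$. At the end of this arc, uniformly in $z_0$,

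$$
|v|=o(Lt_b),\qquad |x|=O(Lt_b^2),\qquad g|x|\le(\tfrac17+o(1))L.
$$

Now cancel $f$ and prescribe the path. First remove the residual velocity with deceleration $L/2$, which moves $x$ by $o(Lt_b^2)$. Then move straight to the origin, arriving at rest by time $s_0$, with speed and acceleration $O(Lt_b^2)$. Since $g$ decreases on $[0,s_0]$, the thrust stays below $L$. Afterwards take $u=0$.

Throughout, $|x|=o(Lt_b)$, so the overshoot matches Eq. (11). Choosing $L=(1\pm\epsilon)\frac{448}{10125}\mu^2/(\rho^2r^6)$ in the two bounds proves (c). ∎

Part (c) has a simple form in physical units. A radial insertion error $\delta$ produces the energy error $\Delta h=\mu\delta/r^2$. To leading order in this regime, the smallest possible peak velocity error satisfies

$$
v_{\max}^2\,u_{\rm sat}=\frac{448}{10125}\,\frac{(\Delta h)^3}{\mu}.
$$

### 4.2. Insertion Away from Periapsis

In this case a cancelling law must reduce the error by a factor of about $e^{-\Lambda}$ before periapsis. Large gains speed up the linear motion but, as we now show, prolong the saturated transient.

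For the relieved law, introduce the new scaled variables

$$
\sigma=t/\tau,\qquad X=\frac{x}{\tau^2L},\qquad V=X',\qquad Y=X+V,\qquad \alpha=b^2/a.
$$

Where $|f|<L$, Eq. (6) gives

$$
X''=-\Sigma+D,\qquad \Sigma=\frac{\alpha Y}{\max(1,\alpha|Y|)},\qquad |D|\le|f|/L.
\tag{12}
$$

The standard Lyapunov function of the saturated double integrator is

$$
W=\int_0^{|Y|}\min(1,\alpha p)\,dp+\tfrac12|V|^2,\qquad W'=-|\Sigma|^2+D\cdot(V+\Sigma).
\tag{13}
$$

**Proposition 4.2.** *Fix $T_1,M>0$. Consider a sequence of solutions of the relieved law with $\tau\to0$, $\alpha\ge1$ and $\tau W(0)\to t_e\in[0,T_1)$. Assume that $|f|\le M|x|$ whenever $t\le T_1$ and $|X|\le3T_1/\tau$. Let $\sigma_e$ be the first scaled time at which $W\le1/32$. Then:*

*(a) $|f|=O(\tau L)$ for $t\le T_1$, and $\tau\sigma_e\to t_e$.*

*(b) From $\sigma_e+10$ on, $\beta=1$ and $W\le1/25$ for as long as $|f|\le L/2$.*

*(c) If $v(0)=0$ and $t_e>0$, then $X$ vanishes $(1+o(1))\sqrt{t_e/(2\tau)}$ times on $[0,\sigma_e+10]$.*

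The proof is in Appendix B. Part (a) says that a unit position error takes a time close to $1/(\tau L)$ to leave saturation. By Eq. (7), the slowest linear mode then needs at least $\tau\Lambda/2$ to decay. The sum is at least $\sqrt{2\Lambda/L}$, which explains the value of $L_1$ below. Part (c) serves to find one solution that suffers both delays.

**Proposition 4.3.** *Assume (H1)–(H4). Then*

$$
L_0\sim L_{\rm crit}\sim\frac{\Lambda^2}{T^2},\qquad L_1\sim\frac{2\Lambda}{T^2},\qquad L_2=O(1).
$$

*The upper bounds also hold for errors of fixed size. For each $\epsilon>0$ there is $\delta_0>0$, independent of $r$, such that for small $r$ they are achieved within a factor $1+\epsilon$, with exponential convergence, for all $\delta\le\delta_0$.*

*Proof.* We first construct the three laws and then prove the lower bounds.

**Upper bounds.** In each construction, $|x|=O(1)$ up to a time $T-\eta$, with $\eta>0$ fixed, and $|x|=o(r^3)$ afterwards. By (H1) and (H4), Eq. (2) therefore applies for all $\delta\le\delta_0$. It gives $|f|\le M|x|$ before $T-\eta$ and $|f|=o(1)$ afterwards.

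*Base law.* Take $k_1=k_2=k=(1+\epsilon)\Lambda/T$. Then

$$
x(t)=e^{-kt}\big[x_0\cos t+(v_0+kx_0)\sin t\big],
$$

which has the stated size if $\eta$ is small. The acceleration solves the same linear equation, with initial value $-k^2x_0+O(k)$ and initial derivative $2k^3x_0+O(k^2)$. Hence

$$
|\ddot x|\le(k^2+O(k))(1+kt)e^{-kt}\le k^2+O(k).
$$

Thus $|u|\le k^2+O(k)$, and $\epsilon$ is arbitrary.

*Relieved law.* Take $k_1=k_2=k=2(1+\epsilon)\Lambda/T$ and $L=k/T$. Then $\tau\sim2/k$ and $\tau L\to2/T$, so $\tau W(0)\le T/2+o(1)$ on the unit ball.

Apply Proposition 4.2 with $T_1=T-\eta$. The motion is linear from a time $t_1\le T/2+o(1)$, for as long as $|f|\le L/2$. Eq. (8) gives

$$
|x(t)|\le C(1+t-t_1)e^{-k(t-t_1)}.
$$

For small $\eta$, this is $o(r^3)$ for all $t\ge T_1$. The condition $|f|\le L/2$ therefore never fails.

*Two-factor law.* We use an implicit gain of Korobov's type [10]. Take $k_1=k_2=k=5\Lambda/T$. For $\kappa>0$, put

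$$
p=\kappa^2x,\qquad w=\kappa v,\qquad Q(\kappa,z)=|p|^2+|p+w|^2.
$$

For $z\ne0$, we have $\kappa\,\partial_\kappa Q=8|p|^2+6p\cdot w+2|w|^2>0$. Let $\kappa(z)$ be the largest $\kappa\le k$ with $Q\le(L/4)^2$. This function is locally Lipschitz. Choose $\beta_1=\kappa^2/a$ and $\beta_2=\kappa/k$. Then

$$
\ddot x=-(p+2w),\qquad |\ddot x|\le\frac{\sqrt5}{4}L,\qquad |x|\le\frac{L}{4\kappa^2}.
$$

With $\kappa$ held fixed, the time derivative of $Q$ is $-2\kappa(|p|^2+p\cdot w+|w|^2)$. So $\kappa$ stays equal to $k$ once it reaches that value. Before then,

$$
\frac{\dot\kappa}{\kappa^2}=\frac{2(|p|^2+p\cdot w+|w|^2)}{8|p|^2+6p\cdot w+2|w|^2}\ge\frac15.
$$

Take $\eta=T/4$ and $\kappa_0=\max(10/T,\sqrt M)$. Choose a constant $L$ such that $Q(\kappa_0,z_0)\le(L/4)^2$ on the unit ball. Then $\kappa\ge\kappa_0$, so $|f|\le L/4$ on $[0,3T/4]$. Moreover, $\kappa=k$ from time $T/2$ on. The motion is then critically damped at rate $k$, which gives $|x|=o(r^3)$ for $t\ge3T/4$. Hence $|u|\le(\sqrt5+1)L/4<L$ at all times.

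**Lower bounds.** Suppose that the relieved law succeeds along a sequence $r\to0$, with some gains and with $1\le L\le\Lambda^3$. Choose a unit vector $\hat e$ at $45^\circ$ to $n(T)$. The closed loop $\ddot x=-\beta(ax+bv)$ has scalar coefficients. Hence solutions with $x_0,v_0$ parallel to $\hat e$ have the form $x=\xi\hat e$. We use only such solutions.

*Step 1: the error at periapsis.* The component of $u$ orthogonal to $\hat e$ equals that of $-f$. On $[T-ct_r,T]$, with $c$ small, Eq. (3) shows that its magnitude is at least $|\xi|/t_r^2$. Thus $|\xi|\le Lt_r^2$ and $|\ddot\xi|\le CL$ on this interval. By the mean value theorem,

$$
|\xi(T)|\le Le^{-\Lambda},\qquad |\dot\xi(T)|\le CLt_r.
\tag{14}
$$

*Step 2: the slow mode.* Put $t_*=T-\Lambda^{-2}$. Whenever $\lambda=O(\Lambda)$, the following two facts hold.

First, every solution starting in the unit ball satisfies

$$
\dot\xi(t_*)=-\lambda\xi(t_*)\quad\Longrightarrow\quad|\xi(t_*)|\le2Le^{-\Lambda}.
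\tag{15}
$$

To see this, let $\bar\xi$ be the maximum of $|\xi|$ on $[t_*,T]$. On that interval, $\frac d{dt}|\dot\xi|\le\beta(a\bar\xi-b|\dot\xi|)$. The two cases noted after Eq. (7) then give

$$
|\dot\xi|\le\big[\lambda+\min(a\Lambda^{-2},1/\tau)\big]\bar\xi=O(\Lambda\bar\xi).
$$

So $\xi$ changes by $o(\bar\xi)$, and Eq. (15) follows from Eq. (14).

Second, suppose that $0\le t_1\le t_*$ and $\lambda(T-t_1)\le(1-\eta)\Lambda$ for a fixed $\eta>0$. For $|\xi_*|\le3Le^{-\Lambda}$, consider

$$
\xi(t)=\xi_*e^{\lambda(t_*-t)}\cos\omega(t-t_*),\qquad t_1\le t\le t_*.
\tag{16}
$$

This function solves the equation of the base law. Since $g\le C\Lambda^4$ on $[0,t_*]$, the quantities $\xi,\dot\xi,\ddot\xi,f$ are all $O(e^{-\eta\Lambda/2})$. The command is therefore unsaturated. So Eq. (16) is the unique solution of the relieved law on $[t_1,t_*]$ with $\xi(t_*)=\xi_*$ and $\dot\xi(t_*)=-\lambda\xi_*$.

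*Step 3: the coefficients $L_0$ and $L_{\rm crit}$.* Suppose that $\lambda T\le(1-\eta)\Lambda$ along a subsequence. Take $t_1=0$ and $\xi_*=3Le^{-\Lambda}$ in Eq. (16). This solution starts in the unit ball and contradicts Eq. (15). Hence

$$
\lambda\ge(1-o(1))\Lambda/T.
\tag{17}
$$

If $\beta\ge\beta_{\rm crit}$ is required, the initial command for $z_0=(\hat e,0)$ gives $L\ge\beta_{\rm crit}a-C$. By Eqs. (5) and (7),

$$
\sqrt{\beta_{\rm crit}a}\ge\big(2k_1^{-2}+a^{-1/2}\big)^{-1}\ge(1-o(1))\lambda.
$$

Therefore $L_0\ge L_{\rm crit}\ge(1-o(1))\Lambda^2/T^2$.

For the rest of the proof, suppose that the relieved law succeeds with $L=2(1-\epsilon)\Lambda/T^2$, where $0<\epsilon<1$. By Eqs. (7) and (17), $\tau\to0$, $\alpha\ge1$, and $\tau L$ is bounded. Pass to a subsequence on which $\tau L\to\gamma\ge0$.

*Step 4: the case $\gamma=0$.* We show that neither the damping nor the gravity gradient can remove the error in time. Take $z_0=(\hat e,0)$ and put $\mathcal W=\tau^2L^2W$, regarded as a function of $t$. By Eq. (13),

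$$
\big|\mathcal W-L|\xi|-\tfrac12\dot\xi^2\big|\le\tau L|\dot\xi|+\tfrac12\tau^2L^2,
\qquad
|\dot{\mathcal W}|\le2\tau L^2+|f||\dot\xi|,
\tag{18}
$$

where the second inequality holds when $|f|<L$. Put $\nu=1/(2T)$ and $s_1=\nu/(2L)$. We claim that

$$
\mathcal W(T-s)<\nu Ls\qquad\text{for } s_1\le s\le T.
\tag{19}
$$

Apply Proposition 2.1(c) backwards from Eq. (14). It gives $|\dot\xi(T-s)|\le CL(s+t_r)$, and the sharper bound $(\frac32+o(1))Ls$ for $\sqrt{t_r}\le s\le s_1$. Integration gives $|\xi(T-s_1)|\le(\frac34+o(1))Ls_1^2$. Hence

$$
\mathcal W(T-s_1)\le\big(\tfrac34+\tfrac98+o(1)\big)L^2s_1^2=\big(\tfrac{15}{16}+o(1)\big)\nu Ls_1.
$$

So Eq. (19) holds at $s_1$. Next, we have

$$
g(T-s)\,s^{3/2}\le\big(\tfrac49+o(1)\big)s_1^{-1/2}\qquad\text{for } s_1\le s\le T.
$$

This follows from Proposition 2.1(a) when $s\le\sqrt{s_1}$, and from $g\le Cs^{-2}$ otherwise.

At a first $s$ with equality in Eq. (19), we would have $|\dot\xi|\le\sqrt{2\nu Ls}$ and, by Eq. (18), $|\xi|\le(1+o(1))\nu s$. Consequently,

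$$
|f|\le\big(\tfrac89+o(1)\big)L,\qquad |f||\dot\xi|\le\big(\tfrac89+o(1)\big)\nu L.
$$

Since $\tau L^2=o(L)$, Eq. (18) gives $|\dot{\mathcal W}|<\nu L$, which is impossible at a first crossing. This proves Eq. (19).

At $s=T$, Eq. (19) says $\mathcal W(0)<L/2$. But Eq. (18) gives $\mathcal W(0)=L+o(1)$. Hence $\gamma=0$ is impossible.

*Step 5: the case $\gamma>0$.* Now $\lambda\le2/\tau=O(\Lambda)$, so Step 2 applies. Put $t_m=\min(1/\gamma,T)$ and fix $0<t'<t''<t_m$. For $t_e\in[t',t'']$, start from rest at $\xi(0)=\gamma t_e$. These states lie in the unit ball and satisfy $\tau W(0)\to t_e$.

Apply Proposition 4.2 with a fixed $T_1\in(t'',T)$. Its conclusions are uniform in $t_e$, since it applies to every convergent sequence of values. The motion becomes linear at time $t_e+o(1)$. By Eqs. (8) and (17), $\xi$ is then exponentially small in $\Lambda$ on $[T_1,t_*]$, where $g\le C\Lambda^4$. Thus the motion stays linear until $t_*$, and $|f|<L$ on all of $[0,t_*]$. In particular, the solution on this interval depends continuously on $t_e$.

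Since $\omega\le1$, the linear phase contributes $O(1)$ zeros of $\xi$. The total number of zeros on $[0,t_*]$ is therefore

$$
(1+o(1))\sqrt{t_e/(2\tau)}.
$$

The counts for $t'$ and $t''$ differ by an amount tending to infinity.

The point $(\xi,\dot\xi)$ never reaches the origin, because it solves a linear equation with bounded coefficients. It always crosses the axis $\xi=0$ clockwise. Its total angle of rotation at time $t_*$ is thus continuous in $t_e$ and varies by more than $\pi$. For some $t_e\in[t',t'']$, it follows that $\dot\xi(t_*)=-\lambda\xi(t_*)$.

Eq. (15) applies to this solution. Suppose that $\lambda(T-t')\le(1-2\eta)\Lambda$ for a fixed $\eta>0$. Then the solution equals Eq. (16) back to $t_1=\tau\sigma_e\ge t'-o(1)$. It is exponentially small there, which contradicts $W(\sigma_e)=1/32$. Hence $\lambda(T-t')\ge(1-o(1))\Lambda$.

Using $\lambda\le2/\tau$, passing to the limit, and then letting $t'\to t_m$, we obtain

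$$
\frac2\gamma(T-t_m)\ge\frac\Lambda L=\frac{T^2}{2(1-\epsilon)}.
$$

The left side is zero if $t_m=T$. Otherwise it equals $2t_m(T-t_m)\le T^2/2$. Both cases are contradictory, so $L_1\ge(2-o(1))\Lambda/T^2$. ∎

To indicate the scale, take $\mu=0.01215$, $r=0.0085$ and $T=0.755$, which are typical of apoapsis insertion on a lunar near-rectilinear halo orbit. The right side of Eq. (9) exceeds $6\times10^4$. The leading terms $\Lambda^2/T^2$ and $2\Lambda/T^2$ are about $172$ and $35$. These two numbers are only indicative, since we give no error bound at fixed $r$.

The leading terms depend on the insertion point only through the time $T$ left before periapsis. Thus apoapsis, which is preferred over periapsis in [1], is not itself optimal in this limit. On a Kepler ellipse, inserting a fixed fraction $\varphi\in(0,\frac12)$ of a period after periapsis divides the apoapsis values of $L_0$ and $L_1$ asymptotically by $4(1-\varphi)^2$.

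## 5. Conclusions

For small errors on near-rectilinear orbits, the room for improvement in the saturation guarantee of [1] depends on the insertion point. At periapsis, only the constant can be improved, unless the overshoot reaches order $r^{-3/2}$. Away from periapsis, the threshold falls from order $r^{-3}$ to $2\Lambda/T^2$, and the admissible insertion error no longer shrinks with $r$. No choice of constant scalar gains does better under the relief rule of [1]. Separate reliefs for position and velocity give a bounded threshold.

These results assume point masses and exact knowledge of the state. The lower bounds in Proposition 4.3 do not cover matrix gains or other schedules for a single relief factor. The control attaining Proposition 4.1(c) is computed from the insertion error and is not a static feedback. The overshoot ranges $\rho\asymp r^{-3/2}$ and $\rho\gtrsim r^{-2}$ are left open, as is the effect of navigation updates that arrive close to periapsis.

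## Appendix A. Estimates Along a Close Passage

We prove Proposition 2.1. Fix a small $R_0$. Follow the target from $t_p$, in either time direction, for as long as $R\le R_0$ and $|h|\le C_0+1$. By (H2),

$$
\frac d{dt}(R\dot R)=\frac\mu R+2h+q\cdot F=\frac\mu R(1+O(R))>0.
$$

So $R$ increases with $s$. Multiplying by $R\dot R$ and integrating gives the first relation below. A further integration gives the second:

$$
(R\dot R)^2=2\mu(R-r)(1+O(R)),\qquad \tfrac92\mu s^2=(R-r)(R+2r)^2(1+O(R)).
\tag{A.1}
$$

The second relation is a perturbed form of Barker's equation [12].

Since $|\dot q|^2=2\mu/R+O(1)$, the arc length is at most

$$
C\int_r^R\sqrt{\frac{p}{p-r}}\,dp\le CR.
$$

As $\dot h=\dot q\cdot F$, the energy changes by $O(R_0)$, which is less than one for small $R_0$. The estimates thus persist until $R=R_0$. By Eq. (A.1), this takes at least a fixed time $s_0$.

Eq. (A.1) also gives $R^3\asymp\mu s^2+r^3\asymp S^2$, and then $\frac92\mu S^2=R^3(1+O(r/R+R))$. This proves (a).

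When $t_r\ll s\ll1$, the three quantities $|\dot q|$, $|\dot R|$ and $2R/(3s)$ are all asymptotic to $\sqrt{2\mu/R}$. This proves (b).

For (c), put $E=S^{-1/3}\big(|v|+|x|/(3S)\big)$. Almost everywhere,

$$
\frac{dE}{dS}\le S^{-1/3}\Big[\Big(g-\frac4{9S^2}\Big)|x|+L\Big]\le C\frac{\chi(S)}SE+LS^{-1/3}.
$$

Let $I(p,S)=C\int_p^S\chi(p')\,dp'/p'$. For $t_r\le p\le S$, this is at most $C[(t_r/p)^{2/3}+S^{2/3}]$, which is bounded. Gronwall's inequality gives

$$
E(S)\le CE(t_r)+L\int_{t_r}^Se^{I(p,S)}p^{-1/3}\,dp.
$$

The integral is always $O(S^{2/3})$. When $t_r\ll S\ll1$, dominated convergence in the variable $p/S$ shows that it is $(\frac32+o(1))S^{2/3}$. ∎

## Appendix B. The Saturated Transient

We prove Proposition 4.2. All estimates are uniform in $\alpha\ge1$.

*Part (a).* The definition of $W$ gives $|Y|\le W+\frac12$ and $|V|\le\sqrt{2W}$, and hence $|X|\le2W+1$. While $W\le T_1/\tau$ and $\sigma\le T_1/\tau$, we therefore have

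$$
|D|\le|f|/L\le M\tau^2|X|=O(\tau),\qquad W'=-|\Sigma|^2+O(\tau^{1/2}).
\tag{B.1}
$$

So $W$ can increase by only $O(\tau^{-1/2})$. Since $t_e<T_1$, Eq. (B.1) holds on all of $[0,T_1/\tau]$.

Consider a unit interval starting at a time $\sigma$ with $W(\sigma)\ge1/32$. Put

$$
J=\int_\sigma^{\sigma+1}|\Sigma|^2\le1,\qquad N=|Y(\sigma)|+|V(\sigma)|.
$$

Since $W\le N+N^2/2$, we have $N\ge c\sqrt{W(\sigma)}$. Integrating Eq. (12) gives, for $0\le p\le1$,

$$
|Y(\sigma+p)-Y(\sigma)-pV(\sigma)|\le2\sqrt J+O(\tau).
\tag{B.2}
$$

For any $\eta>0$, the set of $p\in[0,1]$ with $|Y(\sigma)+pV(\sigma)|\le\eta$ has measure at most $8\eta/N$. This is clear if $N\le2\eta$. Otherwise a nonempty set forces $|V(\sigma)|\ge N/4$, and its length is at most $2\eta/|V(\sigma)|$.

We apply this observation twice, using $|\Sigma|\ge\min(1,|Y|)$.

- With $\eta=4$, Eq. (B.2) gives $J\ge1-32/N$.
- With $\eta=\min(1,N/16)$, either the right side of Eq. (B.2) exceeds $\eta/2$, or $|Y|\ge\eta/2$ on half of the interval. In both cases $J\ge c$.

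Together with Eq. (B.1), these bounds give

$$
\max\big(c,\,1-CW(\sigma)^{-1/2}\big)-O(\tau^{1/2})\le W(\sigma)-W(\sigma+1)\le1+O(\tau^{1/2}).
$$

Sum over unit intervals, using $|W'|\le2$ for the last partial interval. For each $\epsilon>0$ and all small $\tau$, we obtain

$$
|W(\sigma)-(\sigma_e-\sigma)|\le\epsilon(\sigma_e-\sigma)+C_\epsilon,\qquad0\le\sigma\le\sigma_e.
\tag{B.3}
$$

The descent ends before $T_1/\tau$ because $t_e<T_1$. Taking $\sigma=0$ proves (a).

*Part (b).* On $[\sigma_e,\sigma_e+10]$, Eq. (B.1) gives $W\le1/25$. Hence $|V|<0.3$ and $|Y|<1$ there. Whenever $\alpha|Y|\ge1/2$,

$$
|Y|'\le|V|-|\Sigma|+|D|\le-0.1.
$$

So by time $\sigma_e+10$ the solution has entered the set $\{W\le1/25,\ \alpha|Y|\le1/2\}$. The same inequality and Eq. (13), with $D=0$, show that the linear flow preserves this set. Inside it, $|ax+bv|\le L/2$. Hence $\beta=1$ for as long as $|f|\le L/2$.

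*Part (c).* A solution starting from rest moves on a line, so we treat $X$ as a scalar. We first show that consecutive zeros are at least one unit apart. Between them, $Z=X'/X$ runs from $+\infty$ to $-\infty$. When $Z\le-1$,

$$
Z'=-Z^2-\beta\alpha(1+Z)\ge-Z^2.
$$

So $1/Z$ needs at least unit time to rise from $-1$ to $0$. Bounded windows around $\sigma_e$ therefore contain $O(1)$ zeros.

Now take a zero $\sigma_i$ with $\sigma_e-\sigma_i$ large. Here $o(1)$ refers to $\tau\to0$ and $\sigma_e-\sigma_i\to\infty$. At this zero $Y=V$, so Eq. (B.3) gives the speed

$$
V_i=(1+o(1))\sqrt{2(\sigma_e-\sigma_i)}.
$$

Suppose the velocity is positive; the other case is the same. While $Y\ge1$, the position stays positive and $X''=-1+O(\tau)$. Hence $Y$ first falls to $1$ after a time $2V_i(1+o(1))$. At that moment $X'=-V_i(1+o(1))$ and $X=1-X'$. Since $|X''|\le2$, the next zero follows within two units of time. Thus

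$$
\sqrt{\sigma_e-\sigma_i}-\sqrt{\sigma_e-\sigma_{i+1}}=\sqrt2+o(1).
$$

The same computation places the first zero at a time $O(\sqrt{\sigma_e})$. The total number of zeros is therefore $(1+o(1))\sqrt{\sigma_e/2}$, and (c) follows from (a). ∎
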